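\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\Ct}{\mathcal{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\ca}{\mathsf{a}}
\newcommand{\cv}{\mathsf{v}}
\DeclareMathOperator{\dist}{dist}
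\DeclareMathOperator{\vol}{vol}
\newcommand{\see}[1]{\noindent\textit{Proof.} See Appendix~\ref{#1}.\hfill$\blacksquare$\medskip}
\allowdisplaybreaks

\title{Constrained Stabilization on the $n$-Sphere under Measurement Errors: Steiner Trees and the Least Lost Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost global stabilization gives up a null set of initial states. We determine how large this set must become when the state is measured with a worst-case error of size $\delta\to0$. The input is an angular velocity. The controller may be dynamic or time-varying, provided that its error-free trajectories depend continuously on the initial state. Consider the $n$-sphere, $n\ge2$, with at least two known, pairwise disjoint star-shaped constraints whose radial functions are Lipschitz. We prove that the least volume of states from which safe arrival near the target in bounded time cannot be guaranteed is $(\alpha_{n-1}\ell+o(1))\delta^{n-1}$. Here $\ell$ is the Steiner length of the constraints and $\alpha_k$ is the volume of the unit $k$-ball. A smooth static feedback, independent of $\delta$, comes arbitrarily close to this constant. More generally, on every noncontractible Lipschitz free space in a product of spheres and compact Lie groups, the least lost volume is $(\alpha_k\ca+o(1))\delta^k$. The exponent $k$ is the degree of the first nontrivial homotopy group, and $\ca>0$ is the value of a Plateau problem in codimension $k$.
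\end{abstract}

\section{Introduction}
Pointing a camera, an antenna or a thrust axis while keeping it out of forbidden regions is a stabilization problem on a sphere with state constraints. Conic regions are treated with barrier functions in \cite{LM} and by reduction to a Euclidean sphere world in \cite{BD}. In \cite{ST}, Sawant and Tayebi give a continuous feedback for sufficiently separated star-shaped constraints, and in \cite{ST2} they extend it to second-order dynamics. Their reason for leaving cones behind is to give up as little of the sphere as possible.

The convergence guarantees in \cite{BD,ST,ST2} are almost global, and topology generally forbids more \cite{KR,BB,JM}. By this standard all almost global designs are equally good, since each gives up a null set. However, arbitrarily small measurement errors can hold the state near the exceptional set \cite{SMTT,MT}. This observation is the usual motivation for hybrid feedback \cite{MST}. Almost global input-to-state stability \cite{AP} does not remove the difficulty, because its null set depends on the disturbance. In \cite{Fa,Ba}, the unavoidable discontinuities of planners and feedback laws are bounded from below in topological terms.

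These results do not say how much of the free space is lost, or which controller loses the least. In this paper, we answer both questions for star-shaped constraints on the $n$-sphere, to leading order in the error bound $\delta$. The answer to the first question extends to free spaces of arbitrary topology. Throughout, the input acts by isometries, as an angular velocity does. The constraints are known to the designer, and the controllers are continuous in the sense of Section~\ref{sec:problem}.

The contributions are the following.
\begin{enumerate}
\item \textit{An exact asymptotic law:} For every noncontractible free space with Lipschitz boundary in a product of spheres and compact Lie groups, we find the exponent and the constant of the least lost volume (Theorem~\ref{thm:general}). The lower bound allows memory, time variation and arbitrary gains. The matching controller is time-varying and has memory.
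\item \textit{Optimal static feedback on the $n$-sphere:} For two or more disjoint star-shaped constraints with Lipschitz radial functions, the constant is $\alpha_{n-1}$ times their Steiner length, whatever the target. A safe, smooth, static feedback that does not depend on $\delta$ approaches it arbitrarily closely (Theorem~\ref{thm:sphere}). With $m$ conic constraints, the laws of \cite{ST} can lose $m/8$ times as much.
\item \textit{An exact value on $\mathrm{SO}(3)$:} Without constraints, and for every $\delta$ below the target tolerance, the least lost fraction of attitudes is $(\delta+\sin\delta)/\pi$. The classical proportional law attains it (Theorem~\ref{thm:so3}).
\end{enumerate}

To our knowledge, the least lost volume has not been computed before. The geometric problem that appears in it is close to those of least-area fundamental domains \cite{Ch}, minimal spines \cite{MNPR} and cohomological spanning sets \cite{HP}. Those works minimize area. We need instead the limit of the least volume of a $\delta$-neighborhood, over sets that vary with $\delta$ and have no regularity. Our proof borrows the passage to a limit measure from the direct approach to Plateau's problem \cite{DGM}, grid deformations from Federer and Fleming \cite[Sec.~4.2]{Fe}, and the use of maximal functions on slices from \cite{AK}. The radial repulsive field in our feedback is the one of \cite{ST}.

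Section~\ref{sec:not} fixes the notation and Section~\ref{sec:problem} defines the loss. Section~\ref{sec:general} gives the general law, and Section~\ref{sec:star} treats star-shaped constraints. Attitude control is discussed in Section~\ref{sec:att}, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Notations and preliminaries}\label{sec:not}
Let $\X$ be a compact Riemannian manifold of dimension $n$. Its distance, volume and $d$-dimensional Hausdorff measure are written $\dist$, $\vol$ and $\Hm^d$. For $S\subset\X$, the interior is $S^\circ$, and
\[
\Nb_\delta(S)=\{\x\in\X\mid\dist(\x,S)<\delta\}.
\]
The closed ball of radius $r$ about $\x$ is $B(\x,r)$. The volume of the unit ball of $\R^k$ is $\alpha_k$. On $\Sp^n\subset\R^{n+1}$, we set $\Pj(\x)=\mathbf I-\x\x^\top$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

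\noindent{\bf Lipschitz boundary:} A compact set $\M\subset\X$ has Lipschitz boundary if, in a smooth chart about each boundary point, it is the epigraph of a Lipschitz function. The boundary may be empty. A vector $\mathbf v$ at $\x\in\partial\M$ is \emph{strictly inward} if, in a chart, $\x'+t\mathbf v'\in\M^\circ$ for all $\x'\in\M$ near $\x$, all $\mathbf v'$ near $\mathbf v$ and all small $t>0$.

Such vectors form a nonempty convex cone, and the condition is open in $(\x,\mathbf v)$ \cite{Ro}. A partition of unity therefore gives a smooth vector field $\bnu$ on $\X$ that is strictly inward along $\partial\M$. By compactness, any such field has the following property for some $c_0>0$.
\begin{itemize}
\item[(I)] A Lipschitz curve starting in $\M$ stays in $\M$ if, whenever it is within $c_0$ of $\partial\M$, its velocity is a nonnegative multiple of a vector within $c_0$ of $\bnu$. If the multiple is positive, the curve lies in $\M^\circ$ at all positive times.
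\end{itemize}
The flow of $\bnu$ is denoted by $\varphi_s$. It maps $\M$ into $\M^\circ$ for $s>0$, and it is $(1+O(s))$-bi-Lipschitz.

\noindent{\bf Cuts:} A set $Q\subset\M$ is \emph{contractible in} $\M$ if the inclusion $Q\to\M$ is null-homotopic. A compact set $K\subset\M$ is a \emph{cut} if every compact subset of $\M\setminus K$ is contractible in $\M$.

Suppose that $\M$ is connected, has Lipschitz boundary and is not contractible. By the theorems of Hurewicz and Whitehead,
\begin{equation}\label{eq:k}
k=\min\{j\ge1\mid\pi_j(\M)\ne0\}
\end{equation}
is at most $n$. We put $d=n-k$ and define the \emph{cut area}
\begin{equation}\label{eq:a}
\ca(\M)=\inf\{\Hm^{d}(K)\mid K\text{ is a cut}\}.
\end{equation}

\noindent{\bf Radial functions:} Let $\g\in\Sp^n$, and let $\rho$ be a function from the unit tangent vectors at $\g$ to $(0,\pi)$. The star-shaped set with center $\g$ and radial function $\rho$ is
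\[
\{\g\cos t+\bth\sin t\mid\|\bth\|=1,\ \bth\perp\g,\ 0\le t\le\rho(\bth)\}.
\]

\noindent{\bf Steiner length:} For a finite union $\U$ of disjoint compact connected subsets of $\Sp^n$, the Steiner length $\ell(\U)$ is the infimum of the lengths of the finite unions $\Gamma$ of geodesic arcs for which $\Gamma\cup\U$ is connected.

\section{Problem formulation}\label{sec:problem}
Consider the kinematics
\begin{equation}\label{eq:sys}
\dot\x=\A(\x)\om,\qquad\x\in\X,\quad\om\in\R^p.
\end{equation}
\begin{assumption}\label{as:kin}
The manifold $\X$ is a finite product of round spheres and compact connected Lie groups with bi-invariant metrics. For every $\om$, the vector field $\A(\cdot)\om$ is a Killing field. For every $\x$, the linear map $\A(\x)$ is onto the tangent space.
\end{assumption}
Examples are $\dot\x=\boldsymbol\Omega\x$ on $\Sp^n$ with a skew-symmetric input $\boldsymbol\Omega$, the attitude kinematics on $\Sp^2$, $\Sp^3$ and $\mathrm{SO}(3)$, and joint velocity control on a torus. We write $\A(\x)^+$ for the least-norm right inverse of $\A(\x)$.

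\begin{assumption}\label{as:free}
The free space $\M\subset\X$ is compact and connected, and it has Lipschitz boundary. The target $\x_d$ and the tolerance $r>0$ satisfy $B(\x_d,2r)\subset\M^\circ$, and $2r$ is less than the injectivity radius of $\X$.
\end{assumption}

A \emph{controller} $\Ct$ is a causal map from measurable signals $\y:[0,\infty)\to\X$ to locally bounded measurable inputs. A \emph{$\delta$-solution} is a pair $(\x,\y)$ in which $\x$ solves \eqref{eq:sys} with $\om=\Ct(\y)$ and
\[
\dist(\x(t),\y(t))\le\delta\quad\text{for all }t\ge0.
\]
The controller is \emph{continuous} if from each $\z_0\in\X$ there is a $0$-solution $\z(t,\z_0)$ that is jointly continuous in $(t,\z_0)$. This includes Lipschitz static feedback. It also includes locally Lipschitz dynamic or time-varying feedback with a forward complete closed loop and a continuously initialized internal state. Hysteresis switching is in general excluded.

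Let $0<\delta<r$. A state $\x_0\in\M$ is \emph{secured} if there is a time $t_0$ such that every $\delta$-solution from $\x_0$ has these two properties:
\begin{enumerate}
\item $\x(t)\in\M$ for all $t\ge0$;
\item $\x(t)\in B(\x_d,r)$ for all $t\ge t_0$.
\end{enumerate}
The time $t_0$ may depend on $\x_0$, $\delta$ and $\Ct$. The \emph{loss} $L(\Ct,\delta)$ is the outer volume of the set of states of $\M$ that are not secured. The task is to find the behavior of
\[
L^*(\delta)=\inf\{L(\Ct,\delta)\mid\Ct\text{ is continuous}\}
\]
as $\delta\to0$, and to design controllers that achieve it.

\begin{remark}
The model $\dot\x=\Pj(\x)\mathbf u$ of \cite{ST} is realized there by the angular velocity $\om=\A(\x)^+\Pj(\x)\mathbf u(\x)$. We evaluate this whole expression at the measured state, as an implementation must. Our results are not about the model in which only $\mathbf u$ sees the error while the projection uses the true state.
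\end{remark}

\section{The least loss on a general free space}\label{sec:general}
Under Assumption~\ref{as:kin}, two solutions of \eqref{eq:sys} with the same input stay at a constant distance. Hence an error-free trajectory is an admissible measurement for every state that starts within $\delta$ of it. This links the loss to
\[
\cv(\delta)=\inf\{\vol(\M\cap\Nb_\delta(K))\mid K\text{ is a cut}\}.
\]
\begin{lemma}\label{lem:red}
Let Assumptions~\ref{as:kin} and~\ref{as:free} hold, and let $\epsilon>0$. For all sufficiently small $\delta$,
\[
\cv(\delta)\le L^*(\delta)\le(1+\epsilon)\,\cv\big((1+\epsilon)\delta\big).
\]
\end{lemma}
\see{app:red}

The next lemma shows that \eqref{eq:a} measures cuts in the right dimension.
\begin{lemma}\label{lem:pos}
Under Assumptions~\ref{as:kin} and~\ref{as:free}, if $\M$ is not contractible, then $0<\ca(\M)<\infty$.
\end{lemma}
\see{app:pos}

The $\delta$-neighborhood of a fixed smooth $d$-dimensional set $K$ has volume asymptotic to $\alpha_k\Hm^d(K)\delta^k$. The cuts that compete in $\cv(\delta)$ may change with $\delta$, and they may fold at scale $\delta$ so that their neighborhoods overlap. The main step is to show that this gains nothing.
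\begin{lemma}\label{lem:lim}
Under Assumptions~\ref{as:kin} and~\ref{as:free}, if $\M$ is not contractible, then $\delta^{-k}\cv(\delta)\to\alpha_k\ca(\M)$ as $\delta\to0$.
\end{lemma}
\see{app:lim}

\begin{theorem}\label{thm:general}
For system \eqref{eq:sys} under Assumptions~\ref{as:kin} and~\ref{as:free}, the following hold.
\begin{enumerate}
\item If $\M$ is contractible, then $L^*(\delta)=0$ for all small $\delta$.
\item Otherwise, with $k$ as in \eqref{eq:k}, one has $0<\ca(\M)<\infty$ and
\[
L^*(\delta)=\big(\alpha_k\,\ca(\M)+o(1)\big)\,\delta^k\quad\text{as }\delta\to0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
If $\M$ is contractible, the empty set is a cut and Lemma~\ref{lem:red} applies. Otherwise, combine Lemmas~\ref{lem:red}--\ref{lem:lim} and let $\epsilon\to0$.
\end{proof}

\begin{remark}
For an unconstrained arm with $n$ revolute joints, $\M=\R^n/\mathbb Z^n$ and $k=1$. A continuous controller of a single joint loses an arc of length $2\delta$. Independent joint control therefore loses at least $1-(1-2\delta)^n\sim2n\delta$. The boundary of a fundamental domain projects to a cut, and \cite{KORW} gives one of area $O(\sqrt n)$. Coupling the joints thus lowers the coefficient of $\delta$ from $2n$ to $O(\sqrt n)$.
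\end{remark}

\section{Optimal stabilization under star-shaped constraints}\label{sec:star}
The controller behind the upper bound of Lemma~\ref{lem:red} plans a maneuver from a single measurement, and it depends on $\delta$. For star-shaped constraints, we now show that one static feedback does nearly as well for all small $\delta$.

\begin{assumption}\label{as:star}
One has $\X=\Sp^n$ with $n\ge2$, and $\M=\Sp^n\setminus\U^\circ$. The set $\U$ is the union of $m\ge2$ pairwise disjoint star-shaped sets $\U_i$ with centers $\g_i$ and Lipschitz radial functions $\rho_i$.
\end{assumption}
This covers conic constraints and allows corners. Nothing beyond disjointness is required of the relative positions. The set $\M$ is connected and has Lipschitz boundary. Along $\partial\U_i$, the radial field
\[
\bnu_i(\x)=-\Pj(\x)\g_i/\|\Pj(\x)\g_i\|
\]
is strictly inward. Radial deformation shows that $\M$ is homotopy equivalent to $\Sp^n$ minus $m$ points. Hence $k=n-1$ and $d=1$.

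\begin{lemma}\label{lem:steiner}
Under Assumption~\ref{as:star}, $\ca(\M)\ge\ell(\U)$.
\end{lemma}
\see{app:steiner}

\subsection{Feedback control design}
The feedback repels the state from the constraints and from a short tree that joins them.
\begin{lemma}\label{lem:tree}
Let Assumptions~\ref{as:free} and~\ref{as:star} hold, and let $\epsilon>0$. There is an embedded tree $\Gamma\subset\Sp^n$ with vertices $\g_1,\dots,\g_m,\dots,\g_{m'}$ whose edges are geodesic arcs shorter than $\pi$. There are also pairwise disjoint star-shaped sets $\B_i$ with centers $\g_i$ and smooth radial functions $b_i$. They can be chosen so that:
\begin{enumerate}
\item $\U_i\subset\B_i^\circ$ for $i\le m$;
\item an edge meets $\B_i$ only if $\g_i$ is one of its endpoints;
\item $\x_d$ lies neither on $\Gamma$ nor in any $\B_i$;
\item $\Hm^1(\Gamma\cap\M)\le\ell(\U)+\epsilon$.
\end{enumerate}
\end{lemma}
\see{app:tree}

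Let $e$ be an edge with endpoints $\g_i$ and $\g_j$. Let $\boldsymbol\Pi_e$ be the orthogonal projector onto $\{\g_i,\g_j\}^\perp$, and put
\begin{gather*}
d_e(\x)=\|\boldsymbol\Pi_e\x\|,\qquad\bth_e(\x)=\boldsymbol\Pi_e\x/d_e(\x),\\
\sigma_e(\x)=\|\x-\g_i\|\,\|\x-\g_j\|.
\end{gather*}
For small $a>0$, the \emph{spindle} $\mathcal S_e(a)$ consists of the points $\x$ with $d_e(\x)\le a\sigma_e(\x)$ for which $\x-\boldsymbol\Pi_e\x$ is a positive multiple of a point of $e$.

Choose smooth functions $\chi_i$ with values in $[0,1]$ that equal $1$ near $\B_i$. Their supports are pairwise disjoint, and the support of $\chi_i$ avoids $-\g_i$ and all edges that do not end at $\g_i$. Take $a$ so small that the spindles $\mathcal S_e(4a)$ avoid $\x_d$, meet one another only at vertices, and meet the support of $\chi_i$ only when $e$ ends at $\g_i$. Let $\beta_e$ take values in $[0,1]$, be smooth away from the vertices, equal $1$ on $\mathcal S_e(3a)$ and vanish outside $\mathcal S_e(4a)$. For $\gamma\in(0,1)$, define on $\Sp^n\setminus\Gamma$
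\begin{equation}\label{eq:w0}
\w_0=\sum_i\chi_i\bnu_i+\gamma\sum_e\beta_e\,\Pj\bth_e.
\end{equation}

\begin{lemma}\label{lem:ball}
If $\gamma$ and then $a$ are chosen small enough, there is a smoothly embedded closed $n$-ball $\mathcal T$ with
\[
\bigcup_i\B_i\cup\bigcup_e\mathcal S_e(a)\subset\mathcal T\subset\bigcup_i\B_i\cup\bigcup_e\mathcal S_e(2a),
\]
such that $\w_0$ points strictly out of $\mathcal T$ along $\partial\mathcal T$. The set $\mathcal O=\Sp^n\setminus\mathcal T^\circ$ is also diffeomorphic to a closed ball.
\end{lemma}
\see{app:ball}

Let $\Psi$ be a diffeomorphism from $\mathcal O$ onto the closed unit ball with $\Psi(\x_d)=0$, and let $V=\|\Psi\|^2$. By Lemma~\ref{lem:ball}, $\nabla V^\top\w_0<0$ along $\partial\mathcal O$. Blending $\w_0$ with $-\nabla V$ in a collar of $\partial\mathcal O$ gives a bounded smooth tangent field $\w$ on $\Sp^n\setminus\Gamma$ such that
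\begin{equation}\label{eq:w}
\w=\w_0\text{ near }\mathcal T,\qquad\nabla V^\top\w<0\text{ on }\mathcal O\setminus\{\x_d\},
\end{equation}
and $\w=-\nabla V$ near $\x_d$.

Let $\kappa\ge0$ be a smooth function with zero set $\Gamma$ such that $\kappa\w$, extended by zero, is smooth. One obtains $\kappa$ by summing a compactly supported partition of unity of $\Sp^n\setminus\Gamma$ with rapidly decreasing positive weights. The proposed feedback is
\begin{equation}\label{eq:law}
\om=\kappa(\y)\,\A(\y)^+\w(\y).
\end{equation}

\subsection{Safety, stability and optimality}
\begin{theorem}\label{thm:sphere}
Let Assumptions~\ref{as:kin}--\ref{as:star} hold. Then
\begin{equation}\label{eq:main}
L^*(\delta)=\big(\alpha_{n-1}\,\ell(\U)+o(1)\big)\,\delta^{n-1}\quad\text{as }\delta\to0.
\end{equation}
Moreover, for every $\epsilon>0$, the parameters $\gamma$ and $a$ can be chosen, independently of $\delta$, so that the smooth static feedback $\Ct_\epsilon$ given by \eqref{eq:law} has the following properties.
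\begin{enumerate}
\item For all small $\delta$, every $\delta$-solution that starts in $\M$ stays in $\M$.
\item Without measurement errors, $\x_d$ is asymptotically stable and attracts all of $\M\setminus\Gamma$.
\item $\displaystyle\limsup_{\delta\to0}\delta^{1-n}L(\Ct_\epsilon,\delta)\le\alpha_{n-1}\big(\ell(\U)+\epsilon\big)$.
\end{enumerate}
\end{theorem}
\see{app:sphere}

\begin{remark}
Heading straight for the target can be far from optimal. Place $m\ge4$ conic constraints at equally spaced points of a great circle orthogonal to $\x_d$. Take them so small that the neighborhoods in which the two laws of \cite{ST} repel are disjoint caps. These caps have radius less than $\pi/4$, and $\ell(\U)\le2\pi$.

The meridian arc from $-\x_d$ to $\partial\U_i$, directed at $\g_i$, meets only the $i$th cap. On this arc, both laws are combinations of $\x_d$ and $\g_i$. Both are safe and have an equilibrium at $-\x_d$, so the arc is forward invariant. By the observation preceding Lemma~\ref{lem:red}, no state within $\delta$ of it is secured. The $m$ arcs have total length at least $m\pi/4$. Asymptotically, these laws therefore lose at least $m/8$ times the optimum \eqref{eq:main}. They do use less information than \eqref{eq:law}, which requires a map of the constraints.
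\end{remark}

\section{Application to Attitude Stabilization}\label{sec:att}
\subsection{Reduced attitude and unit-quaternion control}
The reduced attitude kinematics $\dot\x=\x\times\om$ and the unit-quaternion kinematics satisfy Assumption~\ref{as:kin}. Under Assumptions~\ref{as:free} and~\ref{as:star}, the least loss is asymptotic to $2\ell(\U)\delta$ on $\Sp^2$ and to $\pi\ell(\U)\delta^2$ on $\Sp^3$. The latter value presumes that the measurement includes the sign of the quaternion.

The lower bounds also apply to torque control of a rigid body with a given initial angular velocity and no attitude-dependent external torque. Indeed, Euler's equations, actuator dynamics and an exact gyroscope can all be regarded as parts of $\Ct$, as long as the resulting controller is continuous.

\subsection{Full attitude control on $\mathrm{SO}(3)$}
Consider $\dot{\mathbf R}=\mathbf R\om^\times$, with distance measured by the rotation angle. Denote the target by $\mathbf R_d$ and the measurement by $\mathbf Y$.
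\begin{theorem}\label{thm:so3}
For $\M=\mathrm{SO}(3)$ and $0<\delta<r<\pi/2$,
\[
L^*(\delta)=\frac{\delta+\sin\delta}{\pi}\,\vol(\mathrm{SO}(3)).
\]
This value is attained by $\om^\times=-\frac12(\mathbf R_d^\top\mathbf Y-\mathbf Y^\top\mathbf R_d)$.
\end{theorem}
\see{app:so3}

With an error bound of one degree, every continuous controller thus fails to secure at least $1.1\%$ of all attitudes.

\section{Conclusion}\label{sec:concl}
For continuous controllers with inputs acting by isometries, the volume lost to small worst-case measurement errors obeys an exact asymptotic law. Topology fixes its exponent, and a Plateau problem fixes its constant. For disjoint star-shaped constraints with Lipschitz radial functions on the $n$-sphere, this problem is Steiner's, and smooth static feedback is optimal to leading order. We have not shown that static feedback suffices on a general free space, and we give no rate for the $o(1)$ terms. The best constant attainable with only local knowledge of the constraints also remains to be found.

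\appendix
\subsection{Proof of Lemma~\ref{lem:red}}\label{app:red}
\subsubsection{Lower bound}
Take $\delta$ so small that $\varphi_1(\Nb_\delta(\M))\subset\M$. Let $G$ be the set secured by a continuous controller, and put $K=\M\setminus\Nb_\delta(G)$. Since $\Nb_\delta(K)$ misses $G$, it is enough to show that $K$ is a cut.

Let $\x_0\in G$ and $\dist(\z_0,\x_0)<\delta$. Put $\y=\z(\cdot,\z_0)$, and solve \eqref{eq:sys} from $\x_0$ with the input $\Ct(\y)$. The flow of a time-varying Killing field consists of isometries, so $\dist(\x(t),\y(t))=\dist(\x_0,\z_0)$. Thus $(\x,\y)$ is a $\delta$-solution. It follows that $\z(t,\z_0)$ lies in $\Nb_\delta(\M)$ for all $t$, and in $B(\x_d,2r)$ for $t\ge t_0(\x_0)$.

A compact set $Q\subset\M\setminus K$ is covered by finitely many open $\delta$-balls with centers in $G$. Hence $\z(t_1,Q)\subset B(\x_d,2r)$ for some $t_1$. The maps $\varphi_1\circ\z(t,\cdot)$, $0\le t\le t_1$, form a homotopy in $\M$ from $\varphi_1|_Q$ to a map that factors through a ball. The inclusion of $Q$ is homotopic to $\varphi_1|_Q$ through the maps $\varphi_s$. Therefore $Q$ is contractible in $\M$.

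\subsubsection{Upper bound}
Fix a small $s>0$. Let $\psi(\y)$ be the point reached from $\y$ at time $s$ under the constant input $\A(\y)^+\bnu(\y)$. The map $\psi$ is a $(1+O(s))$-bi-Lipschitz diffeomorphism of $\X$. If this input is applied from a state $\x_0\in\M$ within $\delta$ of $\y$, the velocity differs from $\bnu$ by $O(s+\delta)$. By (I), the motion stays in $\M$, and $\psi(\M)\subset\M^\circ$.

Choose $s'\in(0,s]$ such that $\varphi_{s'}(\M^\circ)$ contains $\psi(\M)$ and $\x_d$. Put $F=\varphi_{s'}^{-1}\circ\psi$. Take $\delta$ so small that $F(\Nb_{2\delta}(\M))\subset\M$ and $\Nb_{3\delta}(\varphi_{s'}(\M))\subset\M$. These choices do not involve a cut.

Given a cut $K$, define the compact set
\[
Q=\{\y\mid\dist(\y,\M)\le\delta,\ \dist(F(\y),K)\ge s\delta\}.
\]
The set $F(Q)$ is contractible in $\M$. Hence $\psi|_Q$ is homotopic in $\varphi_{s'}(\M)$ to the constant $\x_d$. Sample this homotopy at finitely many close times, and join consecutive points by minimizing geodesics. This gives paths $\mathbf p_\y:[0,1]\to\Nb_\delta(\varphi_{s'}(\M))$ from $\psi(\y)$ to $\x_d$. On each time subinterval, the input $\A(\mathbf p_\y)^+\dot{\mathbf p}_\y$ is continuous in $(t,\y)$. Extend it to all $\y\in\X$ by Tietze's theorem.

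The controller reads $\y=\y(0)$ and applies $\A(\y)^+\bnu(\y)$ for time $s$. It then applies the input just constructed for unit time, and zero afterwards. This controller is continuous. If $\x_0\in\M$ and $\y(0)\in Q$, the first stage is safe. During the second, the state is within $\delta$ of $\mathbf p_\y$, so it stays in $\M$ and stops within $\delta<r$ of $\x_d$.

An unsecured state $\x_0$ therefore has a point outside $Q$ within distance $\delta$. Consequently, $F(\x_0)\in\M\cap\Nb_{(1+Cs)\delta}(K)$, and the loss is at most $1+Cs$ times the volume of this set. Take $Cs\le\epsilon$ and minimize over $K$.

\subsection{Proof of Lemma~\ref{lem:pos}}\label{app:pos}
Triangulate $\X$ smoothly, so finely that $\varphi_1$ maps every simplex that meets $\M$ into $\M$. Let $K$ be the intersection of $\M$ with the dual $d$-skeleton. A compact subset of $\M\setminus K$ deforms, within these simplices, into their $(k-1)$-skeleton. Compose this deformation with $\varphi_1$. Every map from a $(k-1)$-complex into the $(k-1)$-connected space $\M$ is null-homotopic. Hence $K$ is a cut, and $\ca(\M)<\infty$.

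Next, choose a smooth map $f:\Sp^k\to\M^\circ$ that is not null-homotopic in $\M$. Let $J_{\om}$ be the time-one map of $\A(\cdot)\om$, where $\om$ is uniformly distributed in a small ball about $0$. Every set $J_{\om}(f(\Sp^k))$ meets every cut.

The map $\om\mapsto J_{\om}(\x)$ is a submersion, uniformly in $\x$. Thus $J_{\om}(\x)$ lies in a given ball of radius $t$ with probability at most $Ct^n$. For $t\le1$, the set $f(\Sp^k)$ is covered by $Ct^{-k}$ balls of radius $t$. So $J_{\om}(f(\Sp^k))$ meets a given ball of radius $t$ with probability at most $Ct^d$. Summing over a cover of a cut $K$ gives $\Hm^d(K)\ge c$, with $c$ independent of $K$.

\subsection{Proof of Lemma~\ref{lem:lim}}\label{app:lim}
The manifold $\X$ is stably parallelizable, so it embeds in a Euclidean space with trivial normal bundle. For some $l\ge1$, we may therefore identify $\X\times\R^l$ with an open subset of $\R^N$, where $N=n+l$. Put
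\[
\Omega=\M^\circ\times(0,1)^l,\qquad D=N-k=d+l\ge1.
\]
The projection $\Omega\to\M$ is a homotopy equivalence. Volumes, Hausdorff measures and the neighborhoods $\Nb_\delta$ refer to the product metric $h$. Planes and grids refer to the Euclidean structure. The two metrics are uniformly equivalent near $\overline\Omega$.

A \emph{grid} of mesh $\lambda$ is the cubical complex with vertices $\lambda O(u+\mathbb Z^N)$. We choose the orthogonal matrix $O$ and the shift $u\in[0,1]^N$ uniformly and independently. Three standard properties will be used.
\begin{itemize}
\item[(G1)] A set of diameter $t\le\lambda$ meets the $j$-skeleton with probability at most $C(t/\lambda)^{N-j}$. Hence, almost surely, the $k$-skeleton misses a given $\Hm^D$-null set, and the $(k-1)$-skeleton misses a given set of finite $\Hm^D$ measure.
\item[(G2)] Almost surely, the $k$-skeleton misses a given purely $D$-unrectifiable Borel set of $\sigma$-finite $\Hm^D$ measure. Indeed, by the Besicovitch--Federer theorem \cite[Thm.~18.1]{Ma}, almost every orthogonal projection of such a set onto a $D$-plane is null.
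\item[(G3)] Almost surely, all $k$-faces are transversal to a given $C^1$ submanifold of dimension $D$. This follows from the area formula for the projections along the faces.
\end{itemize}

Call a countably $D$-rectifiable Borel set $E\subset\Omega$ \emph{blocking} if, for every mesh and almost every grid, each finite subcomplex of the $k$-skeleton contained in $\Omega\setminus E$ is contractible in $\Omega$. The following facts are proved in the next three subsections.

\begin{fact}\label{f:limit}
Let $K_j$ be cuts, and let $\delta_j\to0$. Suppose that $\vol(\M\cap\Nb_{\delta_j}(K_j))/(\alpha_k\delta_j^k)\to A<\infty$. Then there is a blocking set $E$ with $\Hm^D(E)\le A$.
\end{fact}
\begin{fact}\label{f:reg}
If $E$ is blocking and $\Hm^D(E)<\infty$, then
\[
\ca(\M)\le\Hm^D(E),\qquad\limsup_{\delta\to0}\frac{\cv(\delta)}{\alpha_k\delta^k}\le\Hm^D(E).
\]
\end{fact}
\begin{fact}\label{f:cut}
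If $K$ is a cut with $\Hm^d(K)<\infty$, then there is a blocking set $E$ with $\Hm^D(E)\le\Hm^d(K)$.
\end{fact}
By Facts~\ref{f:limit} and~\ref{f:reg}, the lower limit of $\cv(\delta)/(\alpha_k\delta^k)$ is at least $\ca(\M)$. By Facts~\ref{f:cut} and~\ref{f:reg}, the upper limit is at most $\ca(\M)$. This proves the lemma.

\subsection{Proof of Fact~\ref{f:limit}}
Put $\widehat K_j=K_j\times(0,1)^l$. Let $\mu_j$ be $(\alpha_k\delta_j^k)^{-1}$ times the volume measure on $(\M\cap\Nb_{\delta_j}(K_j))\times(0,1)^l$. After passing to a subsequence, $\mu_j$ converges weakly to a measure $\mu$ of mass $A$. We take for $E$ the rectifiable part of $\mu$ of density at least one. We then show that a generic complex avoiding $E$ can be moved off some $\widehat K_j$.

\subsubsection{The set $E$}
Say that $\mu$ is \emph{flat} at $z\in\Omega$, with density $\vartheta$ and $D$-plane $T$, if $t^{-D}\mu(z+t\,\cdot)$ converges vaguely to $\vartheta\Hm^D|_T$ as $t\to0$. Here $\Hm^D|_T$ refers to the inner product $h_z$.

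The set $S$ of points of $\Omega$ at which $\mu$ has positive upper $D$-density has $\sigma$-finite $\Hm^D$ measure \cite[Thm.~6.9]{Ma}. Outside $S$, the measure $\mu$ is flat with density $0$ and any plane. Choose countably many $C^1$ submanifolds $\Sigma_i\subset\Omega$, of dimension $D$ and finite area, such that $S\setminus\bigcup_i\Sigma_i$ is purely unrectifiable.

Decompose $\mu=\vartheta_i\Hm^D|_{\Sigma_i}+\mu_i^s$, with $\mu_i^s$ singular to $\Hm^D|_{\Sigma_i}$. By differentiation of measures, almost every $z\in\Sigma_i$ is a Lebesgue point of $\vartheta_i$ at which $\mu_i^s$ has zero $D$-density. At such a point, $\mu$ is flat with density $\vartheta_i(z)$ and plane $T_z\Sigma_i$.

Let $E$ be the set of points of $\bigcup_i\Sigma_i$ at which the $D$-density of $\mu$, with respect to $h$, exists and is at least $1$. Then $\Hm^D(E)\le\mu(E)\le A$. Fix a mesh. By (G1)--(G3), almost every grid has the following property.
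\begin{itemize}
\item[(a)] At each point of $\Omega\setminus E$ on a $k$-face, $\mu$ is flat with a density $\vartheta<1$ and a plane complementary to that face.
\end{itemize}

\subsubsection{A good subsequence}
Consider the points of $\widehat K_j$ whose $h$-ball of radius $\delta_j$ lies in $\Omega$. Let $P_j$ be a maximal subset of them that is $\delta_j$-separated in the Euclidean metric. The open balls of radius $\delta_j/2$ about $P_j$ are disjoint, and
\begin{equation}\label{eq:net}
\text{each of them has $\mu_j$-mass at least }c\,\delta_j^D.
\end{equation}
In particular, $P_j$ has at most $C\delta_j^{-D}$ points. For large $j$, the balls of radius $\delta_j$ about $P_j$ cover the part of $\widehat K_j$ in any given compact subset of $\Omega$.

For $\Lambda\ge1$, consider two further conditions on the grid.
\begin{itemize}
\item[(b)] For every $t>0$, the $t$-neighborhood of the affine span of each $k$-face has $\mu_j$-mass at most $\Lambda t^D$.
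\item[(c)] No ball of radius $\delta_j$ about $P_j$ meets the part of the $k$-skeleton lying within $1/\Lambda$ of the $(k-1)$-skeleton.
\end{itemize}
Apply the weak-type Hardy--Littlewood inequality to the projections of $\mu_j$ along the $k$-faces. It shows that (b) fails with probability at most $C/\Lambda$. A single point of $P_j$ violates (c) with probability at most $C\delta_j^D(\Lambda^{-1}+\delta_j)$. So (c) fails with probability at most $C(\Lambda^{-1}+\delta_j)$. These constants depend on the mesh, but not on $j$ or $\Lambda$.

By Fatou's lemma, (b) and (c) hold together for infinitely many $j$ with probability at least $1-C/\Lambda$. Consequently, almost every grid satisfies (a) and, for some $\Lambda$, satisfies (b) and (c) along a subsequence. Fix such a grid and subsequence. Let $Y\subset\Omega\setminus E$ be a finite subcomplex of the $k$-skeleton.

By \eqref{eq:net} and (b) with $t=2\delta_j$, the number of points of $P_j$ within $\delta_j$ of $Y$ is bounded. Pass to a further subsequence along which these points converge. Then $Y\cap\widehat K_j$ eventually lies in any given neighborhood of a finite set $Z\subset Y$. By (c), each point of $Z$ is interior to a $k$-face.

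\subsubsection{Removing an intersection}
Fix a point of $Z$ and take it as the origin. Lengths and orthogonality now refer to the value of $h$ at this point. Let $W$ be the $k$-plane of the face, and let $\vartheta<1$ and $T$ be given by (a). Write points as $p+q$, with $p\in W$ and $q\in T$. Let $Hp$ be minus the orthogonal projection of $p$ onto $T$. Then $p+Hp\in T^\perp$, and both $Hp$ and $p+Hp$ have norm at most $|p|$. The constants below may depend on the point, but not on $j$, $t$ or $\eta$.

For small $t$, choose $s$ uniformly in $[t/2,t]$. Independently, choose $v$ uniformly in $R_t=\{v\in T\mid2t\le|v|\le3t\}$. Consider the two sets
\begin{align*}
\text{lid}&=\{p+Hp+v\mid|p|\le s\},\\
\text{wall}&=\{p+\tau(Hp+v)\mid|p|=s,\ 0\le\tau\le1\}.
\end{align*}
Together they form a singular $k$-disc in the ball of radius $5t$, with the same boundary as $\{p\in W\mid|p|\le s\}$. We claim that, for a suitable small $t$ and all large $j$, this disc misses $\widehat K_j$ with positive probability.

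Suppose that the lid meets $\widehat K_j$. Then the plane $v+T^\perp$ contains a $k$-disc of radius $(1-Ct)\delta_j$ that lies in $\Nb_{\delta_j}(\widehat K_j)$. For large $j$, this disc also lies in the compact cylinder
\[
Z_t=\{v'+w\mid v'\in R_t,\ w\in T^\perp,\ |w|\le2t\}.
\]
By Fubini's theorem, the lid meets $\widehat K_j$ with probability at most $(1+Ct)\mu_j(Z_t)/\Hm^D(R_t)$. Weak convergence and flatness give
\begin{equation}\label{eq:lid}
\limsup_{t\to0}\limsup_{j\to\infty}\Pr(\text{lid meets }\widehat K_j)\le\vartheta.
\end{equation}

Suppose next that the wall meets the $\delta_j$-ball about a point $p_0+q_0\in P_j$. Then $|s-|p_0||\le C\delta_j$, and the ray spanned by $Hp_0+v$ passes within $C\delta_j$ of $q_0$. The first event involves only $s$, and the second only $v$. Their joint probability is at most
\[
C\,\frac{\delta_j}{t}\Big(\frac{\delta_j}{|q_0|+\delta_j}\Big)^{D-1}.
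\]
For large $j$, every ball that the wall can meet lies in
\[
W_t=\{p+q\mid t/4\le|p|\le2t,\ |q|\le5t\}.
\]
Summing over $P_j$ and using \eqref{eq:net}, we obtain
\[
\Pr(\text{wall meets }\widehat K_j)\le\frac Ct\int_{W_t}(|q|+\delta_j)^{1-D}\,d\mu_j.
\]
By (b), $\mu_j(\{|q|\le t'\})\le C\Lambda(t')^D$ for all $t'>0$. For $\eta>0$, summation over dyadic shells bounds the integral over $\{|q|\le\eta t\}$ by $C\Lambda\eta t$. The rest of the integral is at most $(\eta t)^{1-D}\mu_j(W_t)$. Thus
\[
\limsup_{j\to\infty}\Pr(\text{wall meets }\widehat K_j)\le C\Lambda\eta+C\eta^{1-D}\frac{\mu(W_t)}{t^D}.
\]
The set $W_1$ is compact and disjoint from $T$, so flatness gives $\mu(W_t)=o(t^D)$. Choosing first $\eta$ and then $t$ small makes the last bound less than $(1-\vartheta)/2$. Together with \eqref{eq:lid}, this proves the claim.

\subsubsection{Conclusion}
For one large $j$, replace the flat disc by such a lid and wall at every point of $Z$. Each replacement takes place in a convex ball contained in $\Omega$. The result is a map $Y\to\Omega\setminus\widehat K_j$ that is homotopic in $\Omega$ to the inclusion. Its projection to $\M$ has compact image in $\M\setminus K_j$, and is therefore null-homotopic. Hence $Y$ is contractible in $\Omega$, and $E$ is blocking.

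\subsection{Proof of Fact~\ref{f:reg}}
Fix a small $\epsilon>0$. Put $I=[\epsilon,1-\epsilon]^l$ and $Q=\varphi_\epsilon(\M)\times I$. In this proof, constants do not depend on $\epsilon$ or on the mesh $\lambda$.

By rectifiability, there are finitely many disjoint compact sets $E_i\subset E$ such that $E'=E\setminus\bigcup_iE_i$ has $\Hm^D(E')<\epsilon$. Each $E_i$ can be taken inside a rotated graph $\Sigma_i$ of a $1$-Lipschitz $C^1$ function $\R^D\to\R^k$.

\subsubsection{A polyhedral set}
Let $\lambda$ be small. By (G1) and Markov's inequality, we can choose a grid with the blocking property such that its $(k-1)$-skeleton misses $E$ and at most $C\epsilon\lambda^{-D}$ of its $k$-faces meet $E'$.

Let $G\subset\Omega$ be the complex of closed cubes that meet a fixed compact neighborhood of $Q$ in $\Omega$. Let $Y$ consist of its $(k-1)$-skeleton and its $k$-faces that miss $E$. Then $Y$ is contractible in $\Omega$.

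Let $Y^*$ be the union of the simplices of the barycentric subdivision of $G$ that have no vertex in $Y$. The set $G\setminus Y^*$ deformation retracts onto $Y$ \cite[Lemma~70.1]{Mu}, so it is contractible in $\Omega$. The vertices of a simplex of $Y^*$ are the centers of a chain of faces of dimension at least $k$. Hence $\dim Y^*\le D$, and each $D$-simplex of $Y^*$ contains the center of a $k$-face that meets $E$. Each such face accounts for at most $C$ simplices, of diameter at most $C\lambda$.

\subsubsection{Flattening}
Near $E_i$, use the coordinates $(p,q)\in\R^D\times\R^k$ obtained by subtracting the graph function, so that $\Sigma_i=\{q=0\}$. This change of coordinates is $2$-bi-Lipschitz. In these coordinates, the $D$-simplices that come from faces meeting $E_i$ lie within a distance $R=C\lambda$ of $E_i$. Define
\begin{align*}
\zeta(p,q)&=\max\{2R-\dist((p,q),E_i),\,0\},\\
\Phi(p,q)&=\big(p,\ \max\{|q|-\zeta(p,q),\,0\}\,q/|q|\big),
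\end{align*}
with $\Phi(p,0)=(p,0)$. For small $\lambda$, the supports of these modifications are disjoint and lie in $\Omega$. They define one $C$-Lipschitz map $\Phi$, which moves points by at most $C\lambda$.

The function $\zeta$ is nonincreasing in $|q|$. Therefore, for $\tau<1$, the map $\Phi_\tau=(1-\tau)\mathrm{id}+\tau\Phi$, formed in these coordinates, is strictly increasing on each $q$-ray. It is thus a homeomorphism of $\Omega$.

Put $K'=\Phi(Y^*)$. A compact set $Q_0\subset Q\setminus K'$ misses $\Phi_\tau(Y^*)$ for $\tau$ close to $1$. Then $\Phi_\tau^{-1}(Q_0)\subset G\setminus Y^*$, and so
\begin{equation}\label{eq:contr}
Q_0\text{ is contractible in }\Omega.
\end{equation}

The simplices associated with $E_i$ are mapped into the part of $\Sigma_i$ within $C\lambda$ of $E_i$. Since $E_i$ is compact, the measure of this part tends to $\Hm^D(E_i)$ as $\lambda\to0$. The images of the other simplices have total measure at most $C\epsilon$. For small $\lambda$, therefore,
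\begin{equation}\label{eq:area}
\Hm^D(K')\le\Hm^D(E)+C\epsilon.
\end{equation}

The set $K'$ is a Lipschitz image of a compact subset of $\R^D$. In a Euclidean metric, the Minkowski content of such a set equals its $\Hm^D$ measure \cite[Thm.~3.2.39]{Fe}. Cut $K'$ by generic hyperplanes into small pieces on which $h$ is nearly constant, and apply this result to each piece. This yields
\begin{equation}\label{eq:mink}
\limsup_{\delta\to0}\frac{\vol(\Nb_\delta(K'))}{\alpha_k\delta^k}\le\Hm^D(K').
\end{equation}

\subsubsection{Slicing}
For $b\in I$, let $K_b=\{\x\in\M\mid(\varphi_\epsilon(\x),b)\in K'\}$. By \eqref{eq:contr}, each $K_b$ is a cut. The coarea formula and Fubini's theorem give
\begin{align*}
\int_I\Hm^d(K_b)\,db&\le(1+C\epsilon)\,\Hm^D(K'),\\
\int_I\vol(\Nb_\delta(K_b))\,db&\le(1+C\epsilon)\vol\big(\Nb_{(1+C\epsilon)\delta}(K')\big).
\end{align*}
The integrands are at least $\ca(\M)$ and $\cv(\delta)$, respectively. Use \eqref{eq:area} and \eqref{eq:mink}, and let $\epsilon\to0$.

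\subsection{Proof of Fact~\ref{f:cut}}
The set $\widehat K=\Omega\cap(K\times(0,1)^l)$ has finite $\Hm^D$ measure. Let $E$ be its rectifiable part. By (G2), for almost every grid, a subcomplex of the $k$-skeleton in $\Omega\setminus E$ misses $\widehat K$. It is then contractible in $\Omega$, since $K$ is a cut. Hence $E$ is blocking.

Compose the projection $E\to\X$ with any $d+1$ local coordinates. The image is null in $\R^{d+1}$, because $\Hm^{d+1}(K)=0$. By the coarea formula, the projection to $\X$ has rank at most $d$ on almost every approximate tangent plane of $E$. Such a plane has dimension $d+l$, so it contains the factor $\R^l$. The projection $E\to(0,1)^l$ therefore has coarea factor $1$. Each of its fibers lies in a copy of $K$, so $\Hm^D(E)\le\Hm^d(K)$.

\subsection{Proof of Lemma~\ref{lem:steiner}}\label{app:steiner}
Let $K$ be a cut of finite length. Suppose that the constraints split into two nonempty families, with unions $\U'$ and $\U''$, such that no component of $K$ meets both. In a compact space, components coincide with quasi-components. Hence $K$ splits into compact sets $K'$ and $K''$ for which $\U'\cup K'$ and $\U''\cup K''$ are disjoint.

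The points equidistant from these two sets form a compact set $Q\subset\M\setminus K$. It separates a center $\g_i\in\U'$ from a center $\g_j\in\U''$. By Borsuk's criterion \cite[Ch.~VI]{HW}, a compact set that separates two points of $\Sp^n$ is not contractible in the complement of those points. Since that complement contains $\M$, this contradicts the definition of a cut.

It follows that finitely many components of $K$, together with $\U$, form a connected set. Each of these components is a continuum of finite length, and hence is arcwise connected \cite[Lemma~3.12]{Fal}. In each of them, pick one point from every constraint that it meets. Join the picked points successively by arcs, stopping each new arc at its first contact with the earlier ones. This gives disjoint finite trees in $K$. Replacing their edges by minimizing geodesics shows that $\ell(\U)\le\Hm^1(K)$.

\subsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}
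Let $\epsilon'=\epsilon/(2m)$. Choose smooth functions with $\rho_i<b_i<b_i'<\rho_i+\epsilon'$. Take them so close to $\rho_i$ that $b_i'<\pi$ and that the star-shaped sets $\B_i'$ defined by $b_i'$ are disjoint and avoid $\x_d$.

Take a geodesic network of length less than $\ell(\U)+\epsilon'$ that connects the $\U_i$. After subdivision and a small perturbation, it avoids $\x_d$, crosses each $\partial\B_i'$ transversally at points other than vertices or self-intersections, and still connects the $\B_i'$. Its length remains below the same bound. Delete its parts in the interiors of the $\B_i'$, and keep a minimal connecting subgraph.

What remains is a forest with all its leaves on the sets $\partial\B_i'$. It becomes a tree when each $\B_i'$ is collapsed to a point. If it has $j$ components, it has $m+j-1$ leaves, and at least $2j$ of them. So it has at most $2m-2$ leaves.

Join each leaf radially to the corresponding center. This adds a length of at most $(2m-2)\epsilon'$ in $\M$ and produces an embedded tree $\Gamma$. Declare all branch points, corners and former leaves to be vertices, and subdivide long edges of the forest. For $i>m$, let $\B_i$ be a sufficiently small round ball about the vertex $\g_i$.

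\subsection{Proof of Lemma~\ref{lem:ball}}\label{app:ball}
Near $\B_i$, define $f_i(\g_i\cos t+\bth\sin t)=t/b_i(\bth)$, so that $\B_i=\{f_i\le1\}$. Away from $\g_i$, the gradient of $f_i$ is bounded and $\nabla f_i^\top\bnu_i\ge1/\pi$. Choose $\gamma$ such that
\begin{equation}\label{eq:gamma}
\gamma\|\nabla f_i\|\le1/(2\pi)\quad\text{near each }\B_i.
\end{equation}
Then $\nabla f_i^\top\w_0\ge1/(2\pi)$ near $\B_i$, off $\Gamma$.

Let $\g_i$ be an endpoint of $e$, and let $\bth$ be a unit vector in the range of $\boldsymbol\Pi_e$. Direct computation gives
\begin{equation}\label{eq:id}
\begin{aligned}
\bth^\top\bnu_i(\y)&=(\y^\top\g_i)(\bth^\top\y)/\|\Pj(\y)\g_i\|,\\
\bth^\top\Pj(\y)\bth_e(\y)&=(1-d_e(\y)^2)\,\bth^\top\bth_e(\y).
\end{aligned}
\end{equation}
On the support of $\chi_i$, one has $\|\Pj(\y)\g_i\|\ge c\,\sigma_e(\y)$. So the first expression is at most $Cd_e(\y)/\sigma_e(\y)$ in absolute value, with $C$ independent of $a$. On $\mathcal S_e(3a)\setminus e$, the derivative of $d_e-a\sigma_e$ along $\w_0$ is therefore at least $\gamma/2-Ca$. This is positive for small $a$.

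Each edge crosses the boundaries of the sets $\B_i$ at its ends transversally. For small $a$, the parts of the spindles $\mathcal S_e(a)$ outside the $\B_i^\circ$ are thus disjoint $1$-handles attached to the balls $\B_i$. Round the corners by replacing $\min\{f_i-1,\,d_e-a\sigma_e\}$, close to each corner, by a regularized minimum. The resulting set $\mathcal T$ satisfies the stated inclusions. Its outward normal is a nonnegative combination of the gradients of these two functions, so $\w_0$ points strictly outward.

Since $\Gamma$ is a tree, $\mathcal T$ is an iterated boundary connected sum of balls, and hence a ball \cite[Ch.~VI]{Ko}. By the disc theorem \cite{Pa}, any smoothly embedded closed $n$-ball in $\Sp^n$ is carried to a hemisphere by a diffeomorphism of $\Sp^n$. Hence $\mathcal O$ is a ball as well.

\subsection{Proof of Theorem~\ref{thm:sphere}}\label{app:sphere}
Along a $\delta$-solution of \eqref{eq:sys} and \eqref{eq:law}, the velocity vanishes when $\y\in\Gamma$. Otherwise, since $\w$ is bounded,
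\begin{equation}\label{eq:cl}
\dot\x=\kappa(\y)\big(\w(\y)+O(\delta)\big).
\end{equation}

\subsubsection{Proof of Claim 1}
In (I), take $\bnu=\bnu_i$ near $\partial\U_i$. Decrease $c_0$ so that this equality holds within $2c_0$ of $\partial\U_i$ and that this neighborhood lies in $\B_i\setminus\{\g_i\}$. Choose $\gamma<c_0/2$. When $\x$ is within $c_0$ of $\partial\M$, the vector in parentheses in \eqref{eq:cl} is within $\gamma+O(\delta)$ of $\bnu(\x)$. The claim follows from (I).

\subsubsection{Proof of Claim 3}
Fix $\tau\in(0,1)$. We choose a large $R$, depending on $\tau$ and the feedback, and then let $\delta$ be small. If $\x$ is in or close to $\B_i$ and $f_i(\x)\ge R\delta$, then $\|\bnu_i(\y)-\bnu_i(\x)\|\le C/R$. By \eqref{eq:gamma} and \eqref{eq:cl},
\begin{equation}\label{eq:fi}
\dot f_i\ge\kappa(\y)/(4\pi).
\end{equation}

Now suppose that $\x\in\mathcal T\cap\mathcal S_e(2a)$ lies outside all the sets $\{f_i<R\delta\}$, and that $d_e(\x)\ge(1+\tau)\delta$. Then $\sigma_e(\x)\ge cR\delta$. For large $R$, it follows that $\y\in\mathcal S_e(3a)$ and $\sigma_e(\y)\ge\sigma_e(\x)/2$. Also, $d_e(\y)\le2d_e(\x)$, and $\w(\y)=\w_0(\y)$ by \eqref{eq:w}. Since $\|\boldsymbol\Pi_e\x-\boldsymbol\Pi_e\y\|\le\delta$,
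\[
\bth_e(\x)^\top\bth_e(\y)\ge\sqrt{1-\delta^2/d_e(\x)^2}.
\]
Using \eqref{eq:id} with $\bth=\bth_e(\x)$, we obtain
\[
\dot d_e\ge\kappa(\y)\left(\frac\gamma2\sqrt{1-\frac{\delta^2}{d_e^2}}-C_1\frac{d_e}{\sigma_e}-C\delta\right).
\]
Here $d_e$ and $\sigma_e$ are evaluated at $\x$, and $C_1$ does not depend on $a$, $\tau$ or $R$. In the design, we take $a<\gamma/(10C_1)$.

If $d_e\ge2\delta$, the first term in parentheses exceeds $2\gamma/5$, while $C_1d_e/\sigma_e\le2C_1a<\gamma/5$. If $(1+\tau)\delta\le d_e\le2\delta$, the first term is bounded below by a positive constant depending on $\tau$, while $d_e/\sigma_e\le C/R$. In both cases, for large $R$ and small $\delta$,
\begin{equation}\label{eq:de}
\dot d_e\ge c\,\kappa(\y).
\end{equation}

Define
\begin{multline*}
\mathcal E_\delta=\bigcup_i\{\x\in\B_i\mid f_i(\x)<2R\delta\}\\
\cup\bigcup_e\{\x\in\mathcal S_e(a)\mid d_e(\x)<(1+2\tau)\delta\}.
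\end{multline*}
Outside the first union, $a\sigma_e>3\delta$ when $R$ is large. The boundary of $\mathcal E_\delta$ therefore lies in the level sets $f_i=2R\delta$ and $d_e=(1+2\tau)\delta$. By \eqref{eq:fi} and \eqref{eq:de}, a $\delta$-solution that starts in $\M\setminus\mathcal E_\delta$ never enters $\mathcal E_\delta$. Along it, $\dist(\y,\Gamma)\ge\tau\delta$. Hence $\kappa(\y)$ has a positive lower bound that does not depend on the solution.

By \eqref{eq:fi}, the state leaves any $\B_i$ in bounded time and cannot enter any of them. Afterwards, while it remains in $\mathcal T$, it stays in a single spindle $\mathcal S_e(2a)$. By \eqref{eq:de}, it reaches $\mathcal O$ in bounded time. On $\mathcal O$,
\[
\dot V=\kappa(\y)\big(\nabla V(\x)^\top\w(\x)+O(\delta)\big).
\]
Fix $v_0\in(0,1)$ with $\{V\le v_0\}\subset B(\x_d,r)$. For small $\delta$, \eqref{eq:w} gives $\dot V\le-c$ wherever $V\ge v_0/2$. So the state stays in $\mathcal O$, enters $\{V\le v_0\}$ in bounded time, and remains there. Thus every state of $\M\setminus\mathcal E_\delta$ is secured.

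The first union in $\mathcal E_\delta$ has volume $O(\delta^n)$. The tube $\{d_e<t\}$ over a subarc of $e$ of length $s$ has volume $\alpha_{n-1}t^{n-1}s$. For small $t$, the tube over a compact subarc of $e\cap\U^\circ$ misses $\M$. Consequently,
\[
\limsup_{\delta\to0}\frac{L(\Ct_\epsilon,\delta)}{\delta^{n-1}}\le\alpha_{n-1}(1+2\tau)^{n-1}\Hm^1(\Gamma\cap\M).
\]
The feedback does not depend on $\tau$. Letting $\tau\to0$ and using Lemma~\ref{lem:tree} proves Claim~3.

\subsubsection{Proof of Claim 2 and of \eqref{eq:main}}
Every point of $\M\setminus\Gamma$ lies outside $\mathcal E_\delta$ for small $\delta$. Its error-free trajectory is a $\delta$-solution, so it reaches $\mathcal O$. On this forward invariant set, $V$ is a strict Lyapunov function by \eqref{eq:w}. This proves Claim~2.

The lower bound in \eqref{eq:main} follows from Theorem~\ref{thm:general} and Lemma~\ref{lem:steiner}. The upper bound follows from Claim~3, since $\epsilon$ is arbitrary.

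\subsection{Proof of Theorem~\ref{thm:so3}}\label{app:so3}
Let $G$ be the set secured by a continuous controller. Since $\M=\X$, the lower-bound argument of Appendix~\ref{app:red} is valid for every $\delta<r$. It shows that every loop in the open set $\Nb_\delta(G)$ is contractible in $\mathrm{SO}(3)$. This set therefore lifts to an open subset of $\Sp^3$ that is disjoint from its antipodal image. The lift has at most half the volume of $\Sp^3$, and it contains the open $\delta/2$-neighborhood of the lift of $G$.

By the spherical isoperimetric inequality \cite[Ch.~2]{Le}, caps have the smallest neighborhoods among sets of given volume. Hence the closure of the lift of $G$ has at most the volume of a cap of radius $(\pi-\delta)/2$. This cap corresponds to the rotations of angle at most $\pi-\delta$. The rotation angle has density $(1-\cos\phi)/\pi$ on $[0,\pi]$, so the lost fraction is at least
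\[
\frac1\pi\int_{\pi-\delta}^{\pi}(1-\cos\phi)\,d\phi=\frac{\delta+\sin\delta}{\pi}.
\]

Conversely, let $(\eta,\mathbf q)$ be the unit quaternion of $\mathbf R_d^\top\mathbf R$ with $\eta=\cos(\phi/2)$, where $\phi$ is the rotation angle. Let $(\eta',\mathbf q')$ be the unit quaternion of $\mathbf R_d^\top\mathbf Y$ that is within $\delta/2$ of it. The stated law is $\om=-2\eta'\mathbf q'$, and so $\dot\eta=\eta'\mathbf q^\top\mathbf q'$.

Let $\delta<r'<r<\phi_0<\pi-\delta$. For $r'\le\phi\le\phi_0$,
\begin{gather*}
\eta'\ge\cos\frac{\phi_0+\delta}{2}>0,\\
\mathbf q^\top\mathbf q'\ge\cos\frac\delta2-\eta\eta'\ge\cos\frac\delta2-\cos\frac{r'}2>0.
\end{gather*}
Thus $\phi$ decreases at a uniform rate in this range. Since $\phi_0$ is arbitrary, every attitude with $\phi<\pi-\delta$ is secured. This matches the lower bound.

\end{document}
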